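# Polynomial Preview Suffices for Reproducible Optimal Tracking of Randomly Perturbed References by Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies undiscounted optimal tracking without a reference model. The plant is a fully actuated, Euler-discretized Euler-Lagrange system with $C^3$ dynamics, joint limits and unconstrained torque. The problem is nonconvex, and value iteration can depend on its initial critic forever. We prove that this dependence decays on a polynomial time scale if the reference samples are independent and bounded, with densities at most $\phi$. Any bounded trajectory with small uniform jitter qualifies. After $N$ Bellman backups, the critics from all initializations agree up to additive constants, within an error of mean at most $Ce^{-N/\Lambda}$. Here $\Lambda=C\phi^\kappa$, and $\kappa$ depends only on the number of joints. No convexity, dissipativity, second-order or stationarity condition is used. As a result, designs with polynomial preview and sufficiently small uniform fitting error are nearly optimal and produce nearly the same motion, both in expectation. A single-link example shows that $\kappa\ge2$ is necessary. The main step is an entropy argument that limits how long two optimal paths can stay apart.

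## I. Introduction

We ask when two designers who train tracking controllers for the same Euler-Lagrange system, from different initial networks, obtain the same nearly optimal motion. Yao, Si, Wu and Yao [1] made this kind of reproducibility a design goal. They combined backstepping with direct heuristic dynamic programming (dHDP) [2], and replaced the usual reference model by two samples of preview. Their analysis concerns boundedness of errors. The evidence for reproducibility is numerical, with success rates between 50% and 96% over nine scenarios.

One obstacle remains even under perfect training. When torque is penalized, the tracking problem is nonconvex. An arm may have several economical ways to follow a reference, and the initial critic can decide among them however many Bellman backups are performed. Discounting suppresses this dependence, but only at a rate that vanishes as the discount factor approaches one.

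Existing guarantees avoid the obstacle through structure. Results in adaptive dynamic programming use a reference generator [3], linear dynamics [4], or regulation to an equilibrium [5]. In predictive control, the loss from finite preview decays exponentially for linear systems with strongly convex costs [6] and for systems with an exact Koopman embedding [7]. Results for general nonlinear systems are local and use uniform second-order conditions [8], [9], or they rely on a turnpike or dissipativity property [10].

Randomness offers another route. Khanin and Zhang [11] proved hyperbolicity of minimizers for randomly kicked Hamilton-Jacobi equations on a torus. Iturriaga, Khanin and Zhang [12] deduced almost sure exponential convergence of the solutions. These are the closest results known to us. They use quadratic kinetic energy and identically distributed potentials, and do not bound the rate in terms of the noise level. The rounding effect of weak random fields [13], [14] is also related, but the general quantitative estimates in [15] concern spatial averages.

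For a control design, the dependence on the noise level is decisive. A small perturbation of the reference explains little if its effect needs an exponentially long preview. We therefore seek a polynomial bound, as in smoothed analysis [16], under the bounded-density model of [17].

For smooth, fully actuated discrete-time plants with joint limits, and independent bounded reference samples with densities at most $\phi$, the contributions are the following.

1) The undiscounted Bellman recursion forgets its initial critic exponentially in expectation, on a time scale $\Lambda$ that is polynomial in $\phi$ (Theorem 1). The result is global and uniform over the nominal trajectory. To our knowledge, it is the first polynomial bound of this kind for nonconvex optimal control.

2) With preview $N$ and uniform fitting error $\eta$, the expected long-run loss per step against a planner that knows the whole reference is $O(e^{-N/\Lambda}+\Lambda\eta\log(1/\eta))$ (Theorem 2). The distance between the motions of all such designs is also bounded (Theorem 3).

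3) For a single-link arm, a time scale of order $\phi^2$ is necessary, and without randomness the critic need not be forgotten at all (Theorem 4).

The exponent we obtain is large. We also take the fitting error as given, and do not show that a particular weight update law achieves it.

Section II formulates the problem. Sections III and IV describe the backstepping and learning components. Section V contains the analysis, Section VI gives the example, and Section VII concludes.

## II. Problem Formulation

The plant has $n$ joints and obeys
$$M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F(\dot q)+\tau_d=u .$$
We use the discretization of [1], with a fixed period $h$ and $v_k=(q_{k+1}-q_k)/h$. It reads $u_k=\mathcal T(q_k,q_{k+1},q_{k+2})+\tau_d(k)$, where
$$\mathcal T=\frac{M(q_{k+1})v_{k+1}-M(q_k)v_k}{h}+V_m(q_k,v_k)v_k+G(q_k)+F(v_k). \tag{1}$$

The joint limits define a compact box $\mathcal Q\subset\mathbb R^n$ with nonempty interior. A *path* is a sequence in $\mathcal Q$. Its state at time $k$ is $x_k(q)=(q_k,q_{k+1})\in\mathcal X:=\mathcal Q^2$. Torque and velocity are not otherwise constrained.

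Given a reference $y_k\in\mathbb R^n$ and weights $Q\succ0$, $R\succeq0$, the stage cost of a path is
$$\ell_k=(q_k-y_k)^TQ(q_k-y_k)+\mathcal T^TR\,\mathcal T . \tag{2}$$

**Assumption 1.** The functions $M,V_m,G,F$ are $C^3$, and $M(q)$ is positive definite.

**Assumption 2.** The samples $y_k$ are independent and satisfy $|y_k|\le\bar y$. Each has a density bounded by $\phi\ge1$.

**Remark 1.** The laws may vary arbitrarily with $k$ and need not be known. For example, $y_k$ can be any bounded sequence plus independent jitter, uniform on $[-\sigma,\sigma]^n$ with $\sigma\le1/2$. Then $\phi=(2\sigma)^{-n}$.

Throughout, $C$ denotes constants that depend only on the plant, $h$, $\mathcal Q$, $Q$, $R$ and $\bar y$. They do not depend on $\phi$.

## III. Backstepping To Realize a Planned Path

Let $p$ be a planned path with $x_0(p)=x_0(q)$. We use the backstepping law of [1] with its two gains set to zero.

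**Step 1.** At time $k$, the position $q_{k+1}=q_k+hv_k$ is already determined. The virtual control $v_{k+1}=(p_{k+2}-q_{k+1})/h$ would give $q_{k+2}=p_{k+2}$.

**Step 2.** With a learned inverse model $\hat{\mathcal T}$, apply
$$u_k=\hat{\mathcal T}(q_k,q_{k+1},p_{k+2}). \tag{3}$$
Since $\mathcal T$ is affine in its last argument,
$$M(q_{k+1})(q_{k+2}-p_{k+2})=h^2\big[(\hat{\mathcal T}-\mathcal T)(q_k,q_{k+1},p_{k+2})-\tau_d(k)\big].$$

Suppose that $M\succeq m_0I$ and $|\hat{\mathcal T}-\mathcal T|+|\tau_d|\le\eta_0\le m_0/h^2$ for positions within distance one of $\mathcal Q$. By induction,
$$|q_k-p_k|\le h^2\eta_0/m_0\quad\text{for all }k. \tag{4}$$
Thus all plant signals are bounded, and the realized stage cost is within $C\eta_0$ of the planned one. It remains to study the planned path.

## IV. Reinforcement Learning To Provide the Planned Path

### A. Basic Formulation

For bounded $J:\mathcal X\to\mathbb R$, the Bellman operator is
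$$T_kJ(q,q')=\inf_{q''\in\mathcal Q}\big[\ell_k(q,q',q'')+J(q',q'')\big].$$
For $t\ge s+2$, put
$$L_{s,t}(q)=\sum_{k=s}^{t-1}\ell_k,\qquad A_{s,t}(x,z)=\min\{L_{s,t}(q):x_s(q)=x,\ x_t(q)=z\}.$$
The *excess* of a path on $[s,t]$ is its cost minus $A_{s,t}$ at its own end states. The path is *optimal* if its excess is zero. Restrictions of optimal paths are optimal.

For closed boxes $B,B'\subset\mathcal X$, define
$$\Delta_{s,t}(B,B')=\max_{\substack{x,x'\in B\\ z,z'\in B'}}\big[A_{s,t}(x,z')+A_{s,t}(x',z)-A_{s,t}(x,z)-A_{s,t}(x',z')\big], \tag{5}$$
and let $\Delta_{s,t}=\Delta_{s,t}(\mathcal X,\mathcal X)$. Lemma 1 shows that $\Delta_{s,t}$ is exactly the largest influence of the initial critic.

### B. Actor-Critic Designs

**Definition 1.** Let $N\ge3$ and $0\le\eta\le1/e$. An $(N,\eta)$-*design* is any procedure that follows Algorithm 1.

> **Algorithm 1.** At each time $k$:
> 1. Choose any bounded initial critic $\hat J_{k,N}$.
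> 2. For $i=N-1,\dots,1$, fit a critic with $\sup|\hat J_{k,i}-T_{k+i}\hat J_{k,i+1}|\le\eta$.
> 3. Let the actor choose $p_{k+2}\in\mathcal Q$ that minimizes $\ell_k(p_k,p_{k+1},\cdot)+\hat J_{k,1}(p_{k+1},\cdot)$ to within $\eta$.
> 4. Apply Eq. (3).

Only $y_k,\dots,y_{k+N-1}$ are needed. Architectures, initial weights and training methods are arbitrary. Using $\hat{\mathcal T}$ in the backups adds at most $C\eta_0$ to $\eta$. Exact predictive control with any bounded terminal cost is the case $\eta=0$.

## V. Convergence and Reproducibility Analysis

Assumptions 1 and 2 hold throughout this section. Lemmas 1–3 control nearby paths. Lemmas 4 and 5 contain the main argument, which controls distant paths. Lemmas 6–8 turn the resulting estimate into an exponential one.

### A. Preliminaries

Change coordinates affinely so that $\mathcal Q=[0,1]^n$, and drop terms that depend on $y_k$ alone. Then
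$$\ell_k=U(q_k,q_{k+1},q_{k+2})-\xi_k\cdot q_k,$$
where $U$ is $C^3$ and the *noise* $\xi_k$ is an invertible linear image of $y_k$. The pair $\zeta_k=(\xi_k,\xi_{k+1})$ enters the cost as $-\zeta_k\cdot x_k$.

Put $\Phi=C_0\phi^2$, with $C_0$ large enough that $\Phi$ bounds the densities of $\xi_k$ and $\zeta_k$. We enlarge $C_0$ finitely many times below, so $\Phi$ may be assumed larger than any given constant. We write $\operatorname{osc}=\sup-\inf$.

**Lemma 1.**

(a) In each argument, $A_{s,t}$ is $C$-Lipschitz and semiconcave, meaning that subtracting $C|\cdot|^2$ makes it concave.

(b) If $[s,t]\subset[s',t']$, then $\Delta_{s',t'}\le\Delta_{s,t}\le C$. Moreover,
$$\sup_{J,J'}\operatorname{osc}\big(T_s\cdots T_{t-1}J-T_s\cdots T_{t-1}J'\big)=\Delta_{s,t}. \tag{6}$$

(c) Let two paths with difference $d$ exchange their values on a set $E$ of times. The sum of their costs changes by at most $C\sum|d_k||d_l|$, summed over $k\in E$, $l\notin E$ with $|k-l|\le2$.

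**Proof of Lemma 1.** Each end state enters only two stages. Both properties in (a) survive minimization over the other variables.

For (b), two optimal paths on $[s',t']$ can be reconnected crosswise inside $[s,t]$ at an added cost of at most $\Delta_{s,t}$. Next, $T_s\cdots T_{t-1}J(x)=\inf_z[A_{s,t}(x,z)+J(z)]$. The difference of its values at $x$ and $x'$ lies between the minimum and maximum over $z$ of $A_{s,t}(x,z)-A_{s,t}(x',z)$. This proves the upper bound in (6). Equality is attained by critics that vanish at one point and are large elsewhere.

In (c), the linear terms cancel. What remains is a sum of mixed second differences of $U$. ∎

Part (a) of the next lemma is a form of Jensen's contact-set argument [18]. A similar estimate appears in [11]. Part (b) is an isolation argument as in [17].

**Lemma 2.** Fix deterministic end states on $[s,t]$, with $t-s\ge4$. The optimal path $q$ is almost surely unique, and the following hold for $0<\theta\le1$.

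(a) For $s+2\le j\le t-2$, there is a random $a_j\in[0,1]$ with $\mathbb P(a_j<\theta)\le C\Phi\theta$ such that every path $p$ with the same end states has excess at least $a_j|x_j(p)-x_j(q)|^2$.

(b) Let $v$ be the partial derivative of $L_{s,t}$ at $q$ in one coordinate of $q_k$, where $s+2\le k\le t-1$. Then $\mathbb P(0<|v|\le\theta)\le C\Phi\theta$.

**Proof of Lemma 2.** (a) Fix all noise except $\zeta=\zeta_j$. The least cost of a path through $x$ at time $j$ is $\psi(x)-\zeta\cdot x$, where $\psi$ is continuous and does not depend on $\zeta$.

For $w\in\mathbb R^{2n}$, let $x_w$ minimize $\psi(x)-\theta|x|^2-w\cdot x$. For $\zeta=w+2\theta x_w$ we obtain
$$\psi(x)-\zeta\cdot x\ge\psi(x_w)-\zeta\cdot x_w+\theta|x-x_w|^2\quad\text{for all }x .$$
Minimality gives $(w-w')\cdot(x_w-x_{w'})\ge0$. Hence the map $w\mapsto\zeta$ does not decrease distances or outer volume. It moves points by at most $C\theta$.

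Apply this map to a cube of side $C$ containing the support of $\zeta$. The closed set of $\zeta$ with quadratic growth $\theta$ then misses a volume of at most $C\theta$ in that cube. Let $a_j$ be the best growth constant, truncated at one. Since every $a_j$ is positive almost surely, uniqueness follows.

(b) If $v\ne0$, the coordinate is at one of its two limits. Vary only the corresponding coordinate $w$ of $\xi_k$. The best path subject to a given limit does not depend on $w$, and on that path $v$ equals a constant minus $w$. So $w$ lies in a set of length at most $4\theta$. Fubini's theorem completes the proof. ∎

In particular, $\mathbb E a_j^{-3/4}\le C\Phi$ and $\mathbb E a_j^{-1/2}\le C\Phi^{1/2}$.

**Lemma 3.** Let $q$ be as in Lemma 2.

(a) Let $p$ be optimal on $[s',t']\subset[s,t]$, where $t'-s'\ge4$, with end states within $r$ of those of $q$. The path equal to $p$ at times $s'+2,\dots,t'-1$ and to $q$ elsewhere has excess at most $Cr^2/\min(a_{s'+2},a_{t'-2})$.

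(b) Let $m\ge C$ be an integer and let $[j-2m,j+2m]\subset[s,t]$. The following holds outside an event of probability at most $C\Phi m^{-1/8}$. If $p$ has the end states of $q$, has excess $g\le m^{-6}$, and is optimal on $[j-2m,j+2m]$, then
$$|x_j(p)-x_j(q)|^2\le m^{-1/2}g. \tag{7}$$

**Proof of Lemma 3.** (a) Call the excess $g$, and exchange the end states of $p$ and $q$ on $[s',t']$. Optimality of $p$ and Lemma 1(c) give
$$g\le Cr\sum_{j\in\{s'+2,\,t'-2\}}|x_j(p)-x_j(q)|\le Cr\sqrt{g/\min(a_{s'+2},a_{t'-2})}.$$

(b) Let $k$ range over $|k-j|\le m+1$. By Lemma 2, outside an event of the stated probability,
$$a_j\ge m^{-1/8},\qquad \min_ka_k\ge m^{-9/8},\qquad \sum_ka_k^{-1}\le m^{5/4},$$
and every nonzero partial derivative at these times exceeds $m^{-9/8}$ in absolute value. The bound on the sum uses $\mathbb E\min(a_k^{-1},m^{9/8})\le C\Phi\log m$ and Markov's inequality.

Put $d=p-q$. Then $|d_k|\le m^{-2}$ and $\Sigma:=\sum_k|d_k|^2\le m^{5/4}g$.

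Let $v$ and $v'$ be the gradients of $L_{s,t}$ at $q$ and $p$. At times $|k-j|<m$, optimality gives $vd\ge0\ge v'd$ in each coordinate. If $vd>0$ in some coordinate, then $0<|v|\le|v-v'|\le Cm^{-2}$ there, which has been excluded. So $vd=0$ in all these coordinates.

Choose $\chi_k\in[0,1]$ with $\chi_j=\chi_{j+1}=1$, with $\chi_k=0$ for $|k-j|\ge m$, and with increments at most $2/m$. Let $\Gamma$ be the Hessian of $L_{s,t}$ at $q$. Its blocks are bounded and vanish for $|k-l|>2$. Expanding $\langle\chi^2d,v'-v\rangle\le0$ gives $\langle\chi^2d,\Gamma d\rangle\le Cm^{-2}\Sigma$. Therefore
$$\langle\chi d,\Gamma\chi d\rangle=\langle\chi^2d,\Gamma d\rangle-\tfrac12\sum_{k,l}(\chi_k-\chi_l)^2d_k^T\Gamma_{kl}d_l\le Cm^{-2}\Sigma .$$

Since $\langle v,\chi d\rangle=0$, Taylor's formula shows that the path $q+\chi d$ has excess at most $Cm^{-2}\Sigma$. It passes through $x_j(p)$. Lemma 2(a) gives $|x_j(p)-x_j(q)|^2\le Cm^{-5/8}g$, which implies (7). ∎

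### B. Coalescence of Optimal Paths in Polynomial Time

Suppose two optimal paths stay apart for a long time. Their cost difference is bounded on every interval, although each reference sample perturbs it. One would like to treat this difference as a random walk and obtain a contradiction. The difficulty is that both paths depend on all the samples.

We show that this dependence carries only a logarithmic amount of information across any time. It can therefore obstruct the random-walk spreading at only logarithmically many scales.

Below, $H$ and $I$ denote entropy and mutual information, in natural units. We use the chain rule and the Fano and Pinsker inequalities [19]. Entropy growth for independent sums is studied in [20]. We need a version that tolerates dependence.

**Lemma 4.** Let real random variables satisfy $|X_1+X_2+X_3|\le1$. Let $Q_i$ be their quantile functions, and put $R_i=Q_i(0.8)-Q_i(0.2)$. If $R_1>6$, then
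$$I(X_1;X_2)+I(X_1;X_3)+I(X_2;X_3)\ge1/1250 .$$

**Proof of Lemma 4.** Suppose not. By Pinsker's inequality, each pair is at total variation distance less than $1/50$ from independence. Let $(i,j,l)$ be a permutation of $(1,2,3)$, and let $u\in\{0.3,0.5,0.7\}$.

The event $E=\{X_i\ge Q_i(0.8)\}$ has probability at least $0.2$. Its intersections with $\{X_j\ge Q_j(u-0.1)\}$ and with $\{X_l\ge Q_l(0.9-u)\}$ have total probability greater than $1.2\,\mathbb P(E)-0.04\ge\mathbb P(E)$. The three events therefore meet, and
$$Q_i(0.8)+Q_j(u-0.1)+Q_l(0.9-u)\le1 .$$
The same argument for lower tails gives
$$Q_i(0.2)+Q_j(u+0.1)+Q_l(1.1-u)\ge-1 .$$
Subtracting and summing over $u$ yields $3R_i\le6+R_j+R_l$. For the largest $R_i$ this gives $R_i\le6$, a contradiction. ∎

**Lemma 5.** There is $\kappa_1=O(n^2)$, depending only on $n$, such that
$$\mathbb P(\Delta_{s,s+N}>\omega)\le\omega$$
for all $s$, all $0<\omega\le1/\Phi$ and all $N\ge\omega^{-\kappa_1}$.

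**Proof of Lemma 5.** Set
$$m=\lceil\omega^{-1200n}\rceil,\qquad \delta=m^{-4},\qquad \delta'=\delta m^{1/100},$$
$$K=\lceil10^8n\log m\rceil,\qquad b_i=6m\cdot3^i,\qquad N_1=9b_K .$$
The symbol $o(1)$ denotes errors that tend to zero uniformly as $m\to\infty$. They can be made as small as needed by enlarging $C_0$.

It suffices to prove $\mathbb P(\Delta_{s,s+N_1}>\omega)\le0.9$ for every $s$. The lemma then follows from Lemma 1(b) and independence on $\lceil10\log(1/\omega)\rceil$ consecutive intervals. Shift time so that $s=0$, and suppose instead that
$$\mathbb P(\Delta_{0,N_1}>\omega)>0.9 . \tag{8}$$

*Step 1: Two separated paths.* Take an $\omega/C$-net of $\mathcal X$. The number $E_0$ of quadruples of net points is at most $\omega^{-9n}$, so
$$E_0\Phi\omega^{-2}\le m^{1/100}. \tag{9}$$
Select the first quadruple $(x,z,x',z')$ that maximizes the bracket in (5). Let $q$ and $q'$ be the optimal paths from $x$ to $z$ and from $x'$ to $z'$.

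On the event in (8), the bracket is at least $\omega/2$. Reconnecting the paths crosswise at time $j$ and using Lemma 1(a) gives
$$|x_j(q)-x_j(q')|\ge\omega/C\ge\omega^2,\qquad 2\le j\le N_1-2. \tag{10}$$

Call the multiples of $6m$ in $(0,N_1)$ *cuts*. Partition $\mathcal X$ into cells by a grid of side $\delta$, with a uniform random shift independent of the noise. Choose a representative point in each cell. All entropies and informations below are conditioned on the shift.

For a cut $t$, let $Z_t$ be the pair of cells containing $x_t(q)$ and $x_t(q')$. For cuts $s<t$, put
$$Y[s,t]=(\xi_{[s,t)},Z_s,Z_t),\qquad S_{s,t}=L_{s,t}(q)-L_{s,t}(q').$$
The quantity $S_{s,t}$ is additive over adjacent intervals, and it is a difference of two values of $A_{s,t}$. Let $\hat S_{s,t}$ be the same difference evaluated at the cell representatives. It is a function of $Y[s,t]$, and Lemma 1(a) gives
$$|\hat S_{s,t}-S_{s,t}|\le C\delta,\qquad|\hat S_{s,t}|\le C. \tag{11}$$

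*Step 2: Interior cells are nearly determined.* We claim that, for cuts $s<u<t$,
$$H(Z_u\mid Y[s,t])=o(1). \tag{12}$$

Predict each path by the optimal path between the representatives of its end cells. For a fixed quadruple, Lemmas 2 and 3 apply outside an event of probability $C\Phi m^{-1/8}$. Lemma 3(a) gives an excess of at most $C\delta^2m^{1/8}$. Lemma 3(b) then gives a prediction error at $u$ of at most $C\delta m^{-3/16}$.

By (9), the union of the exceptional events over all quadruples has probability at most $Cm^{1/100-1/8}$. The true paths do not depend on the grid shift. Their states are therefore that close to a grid hyperplane with probability at most $Cm^{-3/16}$. Since $Z_u$ has at most $(m^4+2)^{4n}$ values, Fano's inequality proves (12).

*Step 3: The cost difference is not determined from outside.* Fix cuts $s<t$. Let $f$ be a function of the shift, the noise outside $[s,t)$, and the cells at eight given cuts that include $s$ and $t$. We claim that
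$$\mathbb P(|\hat S_{s,t}-f|\le3\delta')\le0.3. \tag{13}$$

Put $j=s+3m$. Fix a quadruple, and define the paths, cells, $S$ and $\hat S$ from it. Call an outcome *regular* if both paths have the following properties:

- $a_j\ge m^{-1/8}$;
- the conclusion of Lemma 3(b) holds at the eight cuts;
- the states at those cuts are farther than $\delta m^{-1/9}$ from the grid hyperplanes.

Regularity fails with probability at most $C\Phi m^{-1/9}$.

Fix the shift and all noise except $\zeta=\zeta_j$. Let $\Omega$ be the set of $\zeta$ for which the outcome is regular, (10) holds at $j$, and $|\hat S_{s,t}-f|\le3\delta'$. Partition the range of $\zeta$ into cubes of side $\delta m^{1/16}$.

Suppose $\zeta,\bar\zeta\in\Omega$ lie in one cube, with corresponding paths $q,q'$ and $\bar q,\bar q'$. Under $\bar\zeta$, the excess $g$ of $q$ satisfies
$$m^{-1/8}|x_j(q)-x_j(\bar q)|^2\le g\le|\zeta-\bar\zeta|\,|x_j(q)-x_j(\bar q)| .$$
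Both $g$ and the right side are thus at most $C\delta^2m^{1/4}$. The window of Lemma 3(b) around any cut excludes times $j$ and $j+1$, so $q$ is still optimal on it. At the eight cuts, the states of $q$ and $\bar q$ therefore differ by at most $C\delta m^{-1/8}$. The same holds for $q'$ and $\bar q'$. Hence the cells, and the value of $f$, agree at $\zeta$ and $\bar\zeta$.

On $[s,t]$, each of $q$ and $\bar q$ is optimal for its own noise. Comparing them in both directions with Lemma 1(a) gives
$$-(\zeta-\bar\zeta)\cdot x_j(q)-C\delta\le L_{s,t}(q;\zeta)-L_{s,t}(\bar q;\bar\zeta)\le-(\zeta-\bar\zeta)\cdot x_j(\bar q)+C\delta .$$
The two bounds differ by $O(\delta)$. Treating the primed paths likewise and using (11), we find
$$\big|(\zeta-\bar\zeta)\cdot(x_j(\bar q)-x_j(\bar q'))\big|\le C\delta'.$$
By (10), $\Omega$ meets each cube within a slab of width $C\delta'\omega^{-2}$. Its probability is at most $C\Phi\omega^{-2}m^{1/100-1/16}$.

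By (9), this probability and that of irregularity sum to $o(1)$ over all quadruples. By (8), the selected quadruple violates (10) with probability less than $0.1$. This proves (13).

*Step 4: Dependence is summable over scales.* Define
$$e(s,t)=H(Z_s,Z_t\mid\xi_{[s,t)})\in[0,40n\log m].$$
For cuts $t_1<t_2<t_3<t_4$, let
$$\mu(t_1,t_2;t_3,t_4)=e(t_1,t_3)+e(t_2,t_4)-e(t_2,t_3)-e(t_1,t_4).$$
Then
$$I\big(Y[t_1,t_2];Y[t_3,t_4]\mid Y[t_2,t_3]\big)=\mu(t_1,t_2;t_3,t_4)+o(1). \tag{14}$$

To see this, take densities relative to the product of the noise laws and counting measure on the cells. Since the noise is independent, the conditional information becomes the same alternating sum of four conditional entropies as $\mu$, but with the cells at interior cuts included. By (12), each interior cell can be removed at a cost of $o(1)$. For the same reason, (14) remains true if the two outer variables include a bounded number of extra cells from their own intervals.

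In particular, $\mu\ge-o(1)$. Also, $\mu$ is additive in each of the intervals $[t_1,t_2]$ and $[t_3,t_4]$. Enlarging either interval therefore lowers it by at most $o(1)$.

For $0\le i<K$ and cuts $t\in(b_K,4b_K]$, put
$$\nu_i(t)=\max\{0,\ \mu(6m,t;t+b_i,t+b_{i+2})\}.$$
The values of $\mu$ telescope separately over even and odd $i$. Thus
$$\sum_{i<K}\nu_i(t)\le160n\log m+K\,o(1). \tag{15}$$

*Step 5: Entropy grows unless there is dependence.* We use the averaged entropy at a fixed scale, as in [21]:
$$\mathsf h(X\mid\mathcal G)=H\big(\lfloor X/\delta'+\Theta\rfloor\ \big|\ \Theta,\mathcal G\big),$$
where $\Theta$ is uniform on $[0,1)$ and independent of everything else.

This quantity is nonnegative and decreases under further conditioning. Adding a $\mathcal G$-measurable variable to $X$ does not change it, because $\Theta$ is uniform modulo one. Changing $X$ by $O(\delta)$ changes it by $o(1)$, because the rounded value changes by at most one, with probability $O(\delta/\delta')$.

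For an interval $[s,s+b_i]$, condition on its two neighbors of equal length:
$$\mathcal G_i(s)=\big(Y[s-b_i,s],\,Y[s+b_i,s+2b_i]\big),\qquad \mathsf h_i(s)=\mathsf h(\hat S_{s,s+b_i}\mid\mathcal G_i(s)).$$
By (11), $0\le\mathsf h_i(s)\le5\log m$.

Write $b=b_i$, and split $[s,s+3b]$ into thirds. Let $\xi^1,\xi^2$ be the noise in the first and last thirds, and let $\hat S^1,\hat S^2$ be the corresponding cost differences. Put
$$\mathcal G^1=\mathcal G_i(s),\qquad\mathcal G^2=\mathcal G_i(s+2b),\qquad\mathcal H=(\mathcal G_{i+1}(s),\mathcal G^1,\mathcal G^2),$$
$$\lambda_1=I(\xi^1;\xi^2,\mathcal H\mid\mathcal G^1),\qquad\lambda_2=I(\xi^2;\xi^1,\mathcal H\mid\mathcal G^2).$$

The data $\mathcal H$ involve eight cuts and contain neither $\xi^1$ nor $\xi^2$. They determine $\hat S$ on the middle third. With $W=\lfloor(\hat S^1+\hat S^2)/\delta'+\Theta\rfloor$, additivity of $S$ and (11) give
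$$\mathsf h_{i+1}(s)\ge H(W\mid\Theta,\mathcal H)-o(1).$$
Since $\hat S^1$ is a function of $(\xi^1,\mathcal G^1)$ and $\hat S^2$ is a function of $(\xi^2,\mathcal G^2)$,
$$\begin{aligned}H(W\mid\Theta,\mathcal H)&=I(W;\hat S^2\mid\Theta,\mathcal H)+\mathsf h(\hat S^1\mid\hat S^2,\mathcal H)\\&\ge I(W;\hat S^2\mid\Theta,\mathcal H)+\mathsf h_i(s)-\lambda_1 .\end{aligned}$$
The symmetric inequality also holds, and $I(\hat S^1;\hat S^2\mid\mathcal H)\le\lambda_1$.

Apply Lemma 4, conditionally on $(\Theta,\mathcal H)$, to $\hat S^1/\delta'$, $\hat S^2/\delta'$ and $-W$. When the conditional range $R_1$ is at most $6$, the variable $\hat S^1$ lies within $3\delta'$ of the midpoint of its two quantiles with conditional probability at least $0.6$. By (13), this case has probability at most $1/2$. The three conditional informations therefore sum to at least $1/2500$. Combining these inequalities gives
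$$\mathsf h_{i+1}(s)\ge\frac{\mathsf h_i(s)+\mathsf h_i(s+2b)}2+\frac1{5000}-\lambda_1-\lambda_2-o(1). \tag{16}$$

To bound $\lambda_1$, write $\mathcal G^1=(Y_-,Y_+)$. Split the remaining data in $(\xi^2,\mathcal H)$ into a part $\mathcal L$ on $[s-3b,s-b]$ and a part $\mathcal R$ on $[s+2b,s+6b]$. The chain rule and Step 4 give
$$\lambda_1\le I(\mathcal L;\xi^1,Y_+\mid Y_-)+I(\mathcal L,Y_-,\xi^1;\mathcal R\mid Y_+)\le\nu_i(s-b)+\nu_i(s+b)+o(1).$$
In the same way, $\lambda_2\le\nu_i(s+b)+\nu_i(s+3b)+o(1)$.

*Step 6: Summation.* Choose $s_K$ uniformly among the $3^K$ cuts in $(2b_K,3b_K]$. Let $s_i$ equal $s_{i+1}$ or $s_{i+1}+2b_i$, according to independent fair coins. Each $s_i$ takes any given value with probability at most $3^{-K}$.

Average (16) at $s=s_{i+1}$ and sum over $i<K$. Every argument of $\nu_i$ lies among the $3\cdot3^K$ cuts in $(b_K,4b_K]$. By (15), the four $\nu$-terms contribute at most $12\cdot160n\log m+K\,o(1)$ in total. Hence
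$$5\log m\ge K\Big(\frac1{5000}-o(1)\Big)-1920n\log m .$$
This contradicts the choice of $K$, so (8) is false. ∎

### C. From Coalescence to Exponential Decay

We use a fractional moment, a device familiar from localization theory [22]. Define
$$\beta_N=\sup\frac{\mathbb E\big[\Delta_{s,s+N}(B,B')^{1/2}\big]}{(rr')^{1/2}} .$$
The supremum is over $s$, over $r,r'>0$, and over closed boxes $B,B'\subset\mathcal X$ with sides at most $r$ and $r'$.

**Lemma 6.** For such boxes and $N\ge4$,
$$\mathbb E\big[\Delta_{s,s+N}(B,B')^{3/4}\big]\le C\Phi(rr')^{3/4}. \tag{17}$$
Moreover, $\beta_{N_0}\le\Phi^{-5}$ for some $N_0\le\Phi^{\kappa_2}$, where $\kappa_2=O(n^2)$ depends only on $n$.

**Proof of Lemma 6.** The argument is symmetric in the two ends, so assume $r\le r'$. Put $t=s+N$. Fix $x^0\in B$ and $z^0\in B'$, and let $q$ be the optimal path between them. Let $D_j$ be the largest value of $|x_j(p)-x_j(q)|$ over optimal paths $p$ from $B$ to $B'$.

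Apply Lemma 1(c) to two such paths. Exchanging their initial states, or all their values from an interior time $j$ on, gives
$$\Delta_{s,t}(B,B')\le CrD_{s+2},\qquad\Delta_{s,t}(B,B')\le CD_{j-2}D_j . \tag{18}$$
Lemmas 2(a) and 3(a) give $D_{s+2}\le Cr'/\min(a_{s+2},a_{t-2})$. This proves (17).

Now take $m=\lceil\Phi^{200}\rceil$, $\omega=m^{-8}$ and $N=N_0=2\lceil\omega^{-\kappa_1}\rceil+6m$. Let $j$ be the midpoint of $[s,t]$. By Lemmas 2, 3 and 5, the following hold outside an event of probability $C\Phi m^{-1/8}$:

- $a_{s+2},a_{j-2},a_{t-2}\ge m^{-1/8}$;
- the conclusion of Lemma 3(b) holds at $j-2$ and $j$;
- $\Delta_{s,j-3m}\le\omega$ and $\Delta_{j+3m,t}\le\omega$.

Every optimal $p$ from $B$ to $B'$ then agrees on $[j-3m,j+3m]$ with a path from $x^0$ to $z^0$ of excess at most $\min(m^{-6},Cm^{1/8}r'^2)$. For $r'<m^{-4}$, this follows from Lemma 3(a). For $r'\ge m^{-4}$, connect the middle part of $p$ optimally to $x^0$ and $z^0$. By (5), replacing each end state changes the cost comparison with the middle part of $q$ by at most $\omega$. The excess is therefore at most $2\omega$.

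By (7), $D_{j-2},D_j\le\theta r'$ with $\theta=Cm^{-3/16}$. Lemmas 2(a) and 3(a), now on $[s,j]$, give $D_{s+2}\le Cm^{1/8}(r+\theta r')$. Use the first bound in (18) if $r\le\theta r'$, and the second otherwise. In both cases,
$$\Delta_{s,t}(B,B')\le Cm^{-1/16}rr'.$$
On the exceptional event, use (17) and Hölder's inequality. We obtain $\beta_{N_0}\le C\Phi m^{-1/32}\le\Phi^{-5}$. ∎

Let $D\subset\mathcal X$ be a closed dyadic cube of side $\rho$, and let $D^+$ be its $\rho$-neighborhood in $\mathcal X$ in the maximum norm. Put $w_c=1$ if the $c$-th side of $D$ contains $0$ or $1$, and $w_c=\rho$ otherwise. Let $w(D)=\prod_cw_c$. For each $\rho$, we have $\sum_Dw(D)\le3^{2n}$.

**Lemma 7.** Let $\psi$ be deterministic, continuous and semiconcave on $\mathcal X$ with constant $C$, and let $g\ge0$. Consider the event that $\psi(x)-\zeta_j\cdot x$ has a minimizer $x^*\in D$, and that some $x'\in D^+$ with $|x'-x^*|_\infty\ge\rho/2$ attains the minimum to within $g$. Its probability is at most
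$$C\Phi\,w(D)\min(1,g/\rho^2).$$

**Proof of Lemma 7.** Suppose $x,\bar x\in D$ are minimizers for $\zeta,\bar\zeta$ and lie in the same relatively open face of $\mathcal X$. Semiconcavity and minimality give
$$\psi(z)\le\psi(x)+\zeta\cdot(z-x)+C|z-x|^2$$
on the closure of that face. If the $c$-th side of $D$ avoids $0$ and $1$, we may take $z=\bar x\pm\rho e_c$, where $e_c$ is the unit vector. The two minimality properties then give
$$\psi(\bar x)\pm\rho\bar\zeta^c\le\psi(z)\le\psi(\bar x)\pm\rho\zeta^c+C\rho^2 .$$
Thus $|\zeta^c-\bar\zeta^c|\le C\rho$. On the event, $\zeta_j$ therefore lies in one of at most $3^{2n}$ fixed boxes with sides $Cw_c$. This gives the bound $C\Phi w(D)$.

Next let $g>0$, and suppose $x'$ and $x^*$ differ by at least $\rho/2$ in coordinate $c$. Fix the other coordinates of $\zeta$. The function $f(v)=\max_{D^+}[\zeta\cdot x-\psi(x)]$ of $v=\zeta^c$ is convex, and its slopes lie in an interval of length $3\rho$. With $\tau=4g/\rho$, the event implies
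$$f(v+\tau)+f(v-\tau)-2f(v)\ge g .$$
The left side is nonnegative and has integral at most $3\rho\tau^2$. So $v$ lies in a set of length at most $48g/\rho\le48w_cg/\rho^2$. Integrate over the other coordinates in each box, and sum over $c$. The case $g=0$ follows by monotonicity. ∎

**Lemma 8.** If $N\ge4$ and $\beta_N\le b$ with $0<b\le1/2$, then $\beta_{2N}\le C\Phi^2b^2\log(1/b)$.

**Proof of Lemma 8.** Let $j=s+N$ and $t=s+2N$. By symmetry, assume $r\le r'$. Fix $x^0\in B$ and $z^0\in B'$, and let $x^*$ be the state at time $j$ of the optimal path between them.

Among the states at time $j$ of optimal paths from $B$ to $B'$, let $x'$ be farthest from $x^*$ in the maximum norm. If $x'=x^*$, then $\Delta_{s,t}(B,B')=0$. Otherwise choose a dyadic $\rho$ with $\rho/2<|x'-x^*|_\infty\le\rho$, and a dyadic cube $D\ni x^*$ of side $\rho$. Put
$$\Delta_1=\Delta_{s,j}(B,D^+),\qquad\Delta_2=\Delta_{j,t}(D^+,B').$$

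Reconnecting paths crosswise in either half gives $\Delta_{s,t}(B,B')\le\min(\Delta_1,\Delta_2)$. By (5), $x'$ minimizes $A_{s,j}(x^0,\cdot)+A_{j,t}(\cdot,z^0)$ to within $\Delta_1+\Delta_2$.

For fixed $D$, the variables $\Delta_1$, $\Delta_2$ and $\zeta_j$ are independent, because the term containing $\zeta_j$ cancels in (5). Apply Lemma 7 conditionally on the other noise, and sum over $D$ and $\rho$:
$$\mathbb E\big[\Delta_{s,t}(B,B')^{1/2}\big]\le C\Phi\sum_\rho\max_D\mathbb E\Big[\min(\Delta_1,\Delta_2)^{1/2}\min\Big(1,\frac{\Delta_1+\Delta_2}{\rho^2}\Big)\Big].$$

Use $\min(1,u)\le u^\alpha$ with $\alpha=0$, $1/2$ and $3/4$. By independence, the definition of $\beta_N$ and (17), the last expectation is at most $C(rr')^{1/2}$ times each of
$$(\rho/r')^{1/2},\qquad b^2,\qquad\Phi(r'/\rho)^{1/4}.$$
Use the first bound for $\rho<b^4r'$ and the third for $\rho>b^{-8}r'$. These geometric sums total at most $C\Phi b^2$. Use the second bound for the remaining $O(\log(1/b))$ values of $\rho$. ∎

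### D. Convergence, Optimality and Reproducibility Results

**Theorem 1.** (Critic Convergence) Let Assumptions 1 and 2 hold. There are an exponent $\kappa=O(n^2)$, depending only on $n$, and a constant $C$, independent of $\phi$ and of the laws of the $y_k$, such that
$$\mathbb E\,\Delta_{s,s+N}\le Ce^{-N/\Lambda},\qquad\Lambda=C\phi^\kappa, \tag{19}$$
for all $s$ and $N\ge2$. By (6), this bounds the disagreement after $N$ backups, modulo additive constants, for all pairs of bounded initial critics at once.

**Proof of Theorem 1.** Let $\bar\beta_i=\Phi^{-4}4^{-i}e^{-2^i}$. For large $\Phi$,
$$\Phi^{-5}\le\bar\beta_0,\qquad C\Phi^2\bar\beta_i^2\log(1/\bar\beta_i)\le\bar\beta_{i+1}\quad\text{for all }i\ge0.$$
Lemmas 6 and 8 give $\beta_{2^iN_0}\le\bar\beta_i$ by induction. Take $B=B'=\mathcal X$. Since $\Delta_{s,t}$ is bounded, $\mathbb E\Delta_{s,s+2^iN_0}\le Ce^{-2^i}$.

Lemma 1(b) now gives $\mathbb E\Delta_{s,s+N}\le Ce^{-N/(2N_0)}$ for every $N\ge2$. Take $\Lambda=2\Phi^{\kappa_2}$ and $\kappa=2\kappa_2$. ∎

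In the next two results, the terms containing $\eta$ are read as zero when $\eta=0$.

**Theorem 2.** (Optimality) Under Assumptions 1 and 2, for each $t\ge2$ there is a random variable $\mathcal E_t$ such that every $(N,\eta)$-design, from every initial state, satisfies
$$L_{0,t}(p)-\min_qL_{0,t}(q)\le\mathcal E_t,\qquad\mathbb E\,\mathcal E_t\le C+Ct\Big(e^{-N/\Lambda}+\Lambda\eta\log\frac1\eta\Big).$$
The minimum is over all paths, with the whole reference known in advance.

**Proof of Theorem 2.** Let $W_k=T_kW_{k+1}$ be any bounded solution of the exact recursion, and let $3\le m\le N$. The Bellman operators are nonexpansive in the supremum norm. So $\hat J_{k,1}$ is within $(m-1)\eta$ of $T_{k+1}\cdots T_{k+m-1}\hat J_{k,m}$. By (6),
$$\operatorname{osc}(\hat J_{k,1}-W_{k+1})\le2(m-1)\eta+\Delta_{k+1,k+m}.$$
The actor's choice therefore satisfies
$$\ell_k(p_k,p_{k+1},p_{k+2})+W_{k+1}(x_{k+1}(p))-W_k(x_k(p))\le\varepsilon_k:=2m\eta+\Delta_{k+1,k+m}. \tag{20}$$

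The left side of (20) is nonnegative along every path. Choose $W_{t+N}=0$. Then $W_0$ and $W_t$ have oscillation at most $C$, by Lemma 1(a). Summing shows that we may take $\mathcal E_t=C+\sum_{k<t}\varepsilon_k$. Apply Theorem 1 with $m=\min\{N,\lceil\Lambda\log(1/\eta)\rceil\}$. ∎

**Theorem 3.** (Reproducibility) Under Assumptions 1 and 2, for each $k\ge3$ there is a random variable $\mathcal D_k$ such that any two $(N,\eta)$-designs, given the same reference and any initial states, satisfy
$$|p_k-p'_k|\le\mathcal D_k,\qquad\mathbb E\,\mathcal D_k\le C\Lambda\Big(e^{-\min(N,k)/(2\Lambda)}+\eta\log^2\frac1\eta\Big)^{1/3}.$$
The same bound holds when $p'$ minimizes $L_{0,t}$ from its initial state, for any $t\ge k+N$.

**Proof of Theorem 3.** Let $m=\min\{N,k,\lceil2\Lambda\log(1/\eta)\rceil\}$, and fix deterministic $x^0,z^0\in\mathcal X$. Sum (20) over times $k-m,\dots,k-1$ with $W_i=A_{i,k+m+1}(\cdot,z^0)$. This shows that $x_k(p)$ minimizes
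$$A_{k-m,k}(x_{k-m}(p),\cdot)+W_k$$
to within $\sum_{i=k-m}^{k-1}\varepsilon_i$.

Replacing $x_{k-m}(p)$ by $x^0$ adds at most $\Delta_{k-m,k}$ to this error. Call the total $g$. It does not depend on the design, and Theorem 1 gives $\mathbb Eg\le C(m^2\eta+me^{-m/\Lambda})$.

By Lemma 2(a), every design has $x_k(p)$ within $(g/a_k)^{1/2}$ of the state of the optimal path from $x^0$ to $z^0$. Since $\mathcal X$ is bounded, we may take $\mathcal D_k=C(g/a_k)^{1/3}$. Hölder's inequality gives
$$\mathbb E\mathcal D_k\le C(\mathbb Eg)^{1/3}(\mathbb Ea_k^{-1/2})^{2/3}\le C(\Phi\,\mathbb Eg)^{1/3}.$$
The stated bound follows from $\Phi\le\Lambda$ and $me^{-m/\Lambda}\le2\Lambda e^{-m/(2\Lambda)}$.

Finally, a minimizer of $L_{0,t}$ follows Algorithm 1 up to time $k$, with the exact costs-to-go as critics. ∎

**Remark 2.** For $0<\epsilon\le1/2$, a preview of order $\Lambda\log(\Lambda/\epsilon)$ and a fitting error polynomially small in $\epsilon/\Lambda$ give an expected long-run loss of at most $\epsilon$ per step. After a transient of the same order, they also give an expected distance of at most $\epsilon$ between designs. For the jitter of Remark 1, $\Lambda$ is polynomial in $1/\sigma$. Under the conditions of Section III, both conclusions transfer to the plant with an added error $C\eta_0$.

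## VI. Example Study

We show analytically that some dependence on the noise level is unavoidable. The scale is the one predicted by the Imry-Ma argument [13].

**Example 1.** Consider a single-link arm whose angle is measured from the horizontal. Take
$$M=\tfrac1{24},\qquad G(q)=3\cos q,\qquad V_m=F=0,\qquad h=Q=R=1,\qquad\mathcal Q=[-1,1].$$
Let the $y_k$ be independent and uniform on $[-\sigma,\sigma]$, where $0\le\sigma\le1/2$. Holding the link horizontal is expensive, and the two joint limits are competing alternatives.

**Theorem 4.** (Lower Bound) In Example 1, $\mathbb E\Delta_{0,N}\ge10^{-3}$ whenever $N\ge2$ and $N\sigma^2\le10^{-8}$. Hence (19) cannot hold with $\kappa<2$, and there is no decay when $\sigma=0$.

**Proof of Theorem 4.** Put $D_k=q_{k+2}-2q_{k+1}+q_k$ and $e_k=1-|q_k|$. On $[0,1]$, the derivative of $q^2+9\cos^2q$ is at most $-6q$. So at $q_k$ this function exceeds its value at $\pm1$ by at least $3e_k$. Also, $\frac14D_k(\cos q_k-\cos1)\ge-e_k$, and $\frac14D_k\cos1$ telescopes.

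Constant and telescoping terms do not affect (5). After removing them, the stage cost is $w_k-2y_kq_k$, where
$$w_k\ge2e_k+D_k^2/576,$$
and $w_k=0$ on the constant paths $\pm1$.

Take any path from $(1,1)$ to $(-1,-1)$, or the reverse, and let $V=\sum_{k<N}|q_{k+1}-q_k|\ge2$. Count zero as positive. If $q_k$ and $q_{k+1}$ have different signs, then $|D_k|+e_k+2e_{k+1}+e_{k+2}\ge2$, and so $D_k^2+e_k+2e_{k+1}+e_{k+2}\ge1$. If they have the same sign, then $|q_{k+1}-q_k|\le e_k+e_{k+1}$. It follows that
$$V\le10\sum_{k<N}e_k+2\sum_{k<N}D_k^2\le1152\sum_{k<N}w_k .$$

Let $Y=\max_{j\le N}|\sum_{k<j}y_k|$. Summation by parts gives $|\sum_{k<N}y_kq_k|\le Y(1+V)$. The path therefore costs at least $V(1/1152-3Y)$, which exceeds $10^{-3}$ when $Y\le10^{-4}$.

The costs of the two constant paths sum to zero. Thus $\Delta_{0,N}\ge2\cdot10^{-3}$ when $Y\le10^{-4}$. By Kolmogorov's inequality, this event has probability at least $1-10^8N\sigma^2/3\ge1/2$. For $\sigma>0$ we have $\phi=1/(2\sigma)$, which gives the statement about $\kappa$. ∎

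## VII. Conclusion

For smooth, fully actuated discrete-time Euler-Lagrange systems with joint limits, independent bounded reference samples with bounded densities make the initial critic irrelevant on a polynomial time scale. Accurate designs with that much preview, up to logarithmic factors, are nearly optimal and agree with one another in expectation. Neither a reference model nor convexity is required.

The exponent from the proof is far too large to guide the choice of a preview in practice, and the true exponent may be close to the lower bound of two. Two further questions remain open here: whether the result extends to correlated jitter and torque limits, and which online weight update laws achieve the fitting accuracy in Algorithm 1.

## References

[1] Z. Yao, J. Si, R. Wu, and J. Yao, "Toward reliable designs of data-driven reinforcement learning tracking control for Euler-Lagrange systems," arXiv:2101.00068.

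[2] J. Si and Y.-T. Wang, "Online learning control by association and reinforcement," *IEEE Trans. Neural Netw.*, vol. 12, 2001.

[3] R. Kamalapurkar, H. Dinh, S. Bhasin, and W. E. Dixon, "Approximate optimal trajectory tracking for continuous-time nonlinear systems," *Automatica*, vol. 51, 2015.

[4] F. Köpf et al., "Adaptive optimal control for reference tracking independent of exo-system dynamics," arXiv:1906.05085.

[5] A. Heydari, "Stabilizing value iteration with and without approximation errors," arXiv:1412.5675.

[6] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," arXiv:2106.10497.

[7] C.-F. Pai, X. Shang, J. Qian, and Y. Zheng, "Online tracking with predictions for nonlinear systems with Koopman linear embedding," arXiv:2603.07395.

[8] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

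[9] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312.

[10] L. Grüne and S. Pirkelmann, "Economic model predictive control for time-varying system: Performance and stability results," *Optim. Control Appl. Methods*, vol. 41, 2020.

[11] K. Khanin and K. Zhang, "Hyperbolicity of minimizers and regularity of viscosity solutions for a random Hamilton-Jacobi equation," *Commun. Math. Phys.*, vol. 355, 2017.

[12] R. Iturriaga, K. Khanin, and K. Zhang, "Exponential convergence of solutions for random Hamilton-Jacobi equations," arXiv:1703.10218.

[13] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[14] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

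[15] P. Dario, M. Harel, and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711.

[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[17] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[18] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[21] P. P. Varjú, "Absolute continuity of Bernoulli convolutions for algebraic parameters," *J. Amer. Math. Soc.*, vol. 32, 2019.

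[22] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, vol. 157, 1993.
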